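# Fairness-Aware Online Meta-Learning of Linear Models with Many Groups: Minimax Regret Exponents 1/2, 2/3 and 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware online meta-learner chooses an initialization, and a base learner adapts it to each new task under parity constraints. Existing analyses give regret of order $\sqrt\tau$ on intervals of length $\tau$. They assume strongly convex constraints, which parity constraints are not. We determine the minimax regret exponent without that assumption, for norm-bounded linear models, Lipschitz losses and the usual linear relaxation of demographic parity. The base learner takes projected gradient steps on a smooth convex support loss, so every deployed model is fair on its batch.

The exponent depends on the protected groups. In high dimension, with a fixed small tolerance and a fixed number of steps, it is $1/2$ for a bounded number of groups and $2/3$ for polynomially many large groups. It is $3/4$ for polynomially many small groups, and also for arbitrarily many large groups. The upper bounds hold on all intervals at once and are attained by an exponential-time algorithm. The lower bounds hold even for i.i.d. tasks, because projection onto a parity polytope can decode an error-correcting code. We also determine, for polynomially many groups, how much regret an approximate projection can save.

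## 1 Introduction

Consider a lender that retrains a scoring model on each new batch of applicants. It starts from a shared initialization, fits the batch, and corrects the model until protected groups receive similar average scores. The applicant population changes, so the initialization has to be learned online. The protected groups are also numerous, since parity for race and for gender separately does not give parity for their intersections [10].

Zhao et al. [1] introduced a regret for such problems, FairSAR. On every time interval, it compares the learner with the best initialization for that interval, with both passed through the same base learner. They state a bound of $O((\tau\log T)^{1/2})$ for intervals of length $\tau$ within $T$ rounds. As in [2, 4], the argument needs the loss after adaptation to be convex in the initialization. This is derived from small inner steps together with smooth, strongly convex losses and constraints.

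The parity function of a linear model is neither smooth nor strongly convex, and enforcing it destroys the convexity of the meta-loss. General non-convex methods then give regret about $\sqrt{d\tau}$ in dimension $d$ [14], which is vacuous for $d\ge\tau$. It was therefore unclear whether the initialization can be learned at any dimension-free rate when there are many groups.

In this paper we show that it can, and we find the rate. Suppose a task has at most $m$ groups, each containing a fraction between $p$ and $1-p$ of its batch. Let the parity tolerance be $\epsilon$, and let the base learner take $k$ projected gradient steps of size $\eta$. Put

$$N=\min\{d,\tau\},\qquad S=1+k\eta,\qquad h=\frac{\ln(2m)}{p},$$

$$\kappa_\tau=\min\left\{N,\ \ m,\ \ \Big(\frac{S^2Nh}{\epsilon^2}\Big)^{1/3},\ \ \frac{S\sqrt N}{\epsilon}\right\}.\tag{1}$$

Our contributions, all for linear models under Assumptions 1 and 2, are as follows.

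- **Upper bound.** An exponential-time algorithm has FairSAR at most $\sqrt{\tau(\kappa_\tau+S)}$, up to logarithms of $T$ and $1/p$. It never violates a constraint.
- **Lower bound.** For $\epsilon\le1/16$, $p\le1/8$ and any fixed $\beta\in(0,1)$, every learner has regret $\Omega\big((\tau\kappa_\tau^{1-\beta})^{1/2}\big)$. The exponents match whenever $S=O(\min\{m,N\})$.
- **Approximate correction.** For fixed $\epsilon\le1/16$, $p\le 1/8$ and polynomially many groups, we find the best exponent over all base learners that compute the nearest fair model to a given accuracy.

## 2 Related Work

**Changing environments in online learning.** Strongly adaptive regret is due to Daniely et al. [8]. Jun et al. [9] obtained $O(\sqrt{\tau\log T})$ for convex losses. We use the reduction of [8], so the new difficulty lies within a single interval.

**Fairness-aware online learning.** The methods of [1, 2, 3] treat parity as a long-term constraint and rely on a convex meta-loss. Bechavod et al. [13] enforce fairness at every round, without task adaptation. Large families of overlapping groups were advocated in [10, 11].

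**Online meta-learning and learned warm starts.** Finn et al. [4] analyze one small gradient step. Ji et al. [5] prove convergence to stationary points for several small steps, and Khodak et al. [6] minimize a convex surrogate. Xu and Zhu [7] study a constrained base learner. General non-convex online methods [14, 15] depend polynomially on $d$.

For i.i.d. data, vector contraction [16] pays $\sqrt m$ for a Lipschitz function of $m$ linear forms, which corresponds to the second term of (1). Generalization bounds for learned warm starts and solver iterates appear in [17, 18]. Sharma [19] gives dimension-dependent shattering bounds for initializations on piecewise-quadratic, possibly discontinuous objectives. To our knowledge, the last two terms of (1) are new, both as upper and as lower bounds.

**Techniques.** Our regularizer combines the Gaussian-smoothed relative entropy of Lugosi and Neu [20] with the chaining of information in [21]. The square-root sensitivity of a projection to its target set goes back to Moreau [22]. The lower bound borrows local polytopes from linear programming decoding [23] and a coordinate-by-coordinate argument from the sum-check protocol [24]. Feldman [25] used exponentially large packings for lower bounds in convex learning. Our construction also works with polynomially many constraints, each of which is the parity constraint of an actual group.

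## 3 Preliminaries

### 3.1 Notations

Let $[T]=\{1,\dots,T\}$, let $\mathcal B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi_K$ be the projection onto $K$. Standard basis vectors are written $\mathbf 1_l$, and $\omega$ is a standard Gaussian vector. The mean of a function $\ell$ under a distribution $\mu$ is $\langle\ell,\mu\rangle$. The letters $c,C$ denote positive absolute constants, and a subscript shows any dependence.

### 3.2 Fairness-Aware Constraints

A task is a batch of individuals with features $e_1,\dots,e_n\in\mathbb R^d$, together with groups $G_j\subset[n]$ that may overlap. A model $x\in\mathbb R^d$ gives individual $i$ the score $\langle e_i,x\rangle$.

**Definition 1 (Relaxed demographic parity [12, 1]).** Let $a_j$ be the mean feature of $G_j$ minus the mean feature of its complement. The fair set of the task is

$$K=\{x:\ |\langle a_j,x\rangle|\le\epsilon\ \text{ for all } j\}.$$

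We write $\rho(x)=\max_j|\langle a_j,x\rangle|/\epsilon$, so that $K=\{\rho\le1\}$.

This set does not depend on labels. We measure parity on the batch that the base learner sees.

### 3.3 Fairness-Aware Online Learning

Each task has a support loss $F$ and a validation loss $f$:

$$F(x)=\frac1n\sum_i\phi_i^S(\langle e_i,x\rangle),\qquad f(x)=\frac1n\sum_i\phi_i^V(\langle e_i,x\rangle).$$

The scalar functions encode the labels, and they are zero for individuals outside the corresponding set. Round $t\in[T]$ proceeds as follows.

- **Step 1.** The learner draws an initialization $\theta_t\in\mathcal B$.
- **Step 2.** The adversary reveals a task. It may depend on earlier rounds, but not on the current draw.
- **Step 3.** The base learner deploys $\mathcal G_t(\theta_t)$, and the learner pays $f_t(\mathcal G_t(\theta_t))$.

## 4 Methodology

### 4.1 Settings and Problem Formulation

The inner problem in [1] is to minimize the support loss over the fair set. Our base learner takes $k\ge1$ projected gradient steps on it, with $0\le\eta\le1$:

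$$x_0=\theta,\qquad x_{j+1}=\Pi_K\big(x_j-\eta\nabla F(x_j)\big),\qquad \mathcal G(\theta)=x_k.\tag{2}$$

Its output is always fair. The quantity to minimize is

$$\mathrm{FairSAR}(T,\tau)=\max_{I}\ \sup_{\theta\in\mathcal B}\ \sum_{t\in I}\Big(f_t(\mathcal G_t(\theta_t))-f_t(\mathcal G_t(\theta))\Big),$$

where $I$ ranges over the intervals of length $\tau$ in $[T]$.

For $\eta=0$, (2) returns the nearest fair model. We also consider arbitrary approximations of that map.

**Definition 2 (Accurate repair).** A deterministic base learner that does not use the validation loss is a *$\xi$-accurate repair* if, for every task and every $\theta\in\mathcal B$,

$$\rho(\mathcal G(\theta))\le1+\xi,\qquad \|\mathcal G(\theta)-\theta\|^2\le\mathrm{dist}(\theta,K)^2+\xi .$$

The algorithm works with the normalized meta-loss

$$\ell_t(\theta)=\mathrm{clip}_{[-1,1]}\big(f_t(\mathcal G_t(\theta))-f_t(\mathcal G_t(0))\big),\qquad\theta\in\mathbb R^d .$$

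Under the assumptions of Section 5, $f_t$ is 1-Lipschitz and (2) is nonexpansive. Hence $\ell_t$ is 1-Lipschitz, clipping is inactive on $\mathcal B$, and the regret is unchanged.

### 4.2 Intervals and Experts

Let $\mathcal I$ be the set of dyadic intervals $[(i-1)2^j+1,\,i2^j]$ contained in $[T]$. Fix a finite $1/T$-net $\mathcal W\subset\mathcal B$. Each interval has an expert that maintains a distribution on $\mathcal W$.

Define $v(\sigma)=\max\{\sigma^2,\sigma/\sqrt d\}$. For an interval of length $\tau$, put

$$J=\lceil\log_2\tau\rceil,\qquad\sigma_j=2^j\sqrt N/\tau,\qquad v_j=v(\sigma_j)\qquad(0\le j\le J).$$

Then $v_0=1/\tau$ and $v_J\ge1$. Given a parameter $L_\tau$, the expert uses the regularizer

$$\mathcal R_\tau(\mu)=4L_\tau\sqrt\tau\sum_{j=0}^Jv_j\,\mathrm{KL}\Big(\mu*\mathcal N(0,\sigma_j^2I)\ \Big\|\ \mathcal N\big(0,(\sigma_j^2+1/d)I\big)\Big).$$

### 4.3 The Algorithm

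**Algorithm 1.** For each $I\in\mathcal I$, set $w_I=1$ and $\eta_I=\frac14\min\{1,\sqrt{\ln(2T)/|I|}\}$. At round $t$:

1. For each $I\ni t$, let $\mu_{t,I}$ minimize $\mathcal R_{|I|}(\mu)+\sum_{s\in I,\,s<t}\langle\ell_s,\mu\rangle$.
2. Mix these distributions with weights proportional to $\eta_Iw_I$ to get $\mu_t$. Draw $\theta_t\sim\mu_t$.
3. Observe the task. For each $I\ni t$, multiply $w_I$ by $1+\eta_I\langle\ell_t,\mu_t-\mu_{t,I}\rangle$.

## 5 Analysis

**Assumption 1 (Tasks).** Features lie in $\mathcal B$. There are at most $m$ groups, each with $pn\le|G_j|\le(1-p)n$. Here $0<p\le1/2$ and $0<\epsilon\le1$. The batch size is unrestricted.

**Assumption 2 (Losses).** Each $\phi_i^V$ is 1-Lipschitz. Each $\phi_i^S$ is convex, nonnegative and 1-Lipschitz, has a 1-Lipschitz derivative, and satisfies $\phi_i^S(0)\le1$.

The logistic loss satisfies Assumption 2. The proofs of the following theorems are in Appendices A–C.

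**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, run Algorithm 1 with base learner (2) and $L_\tau^2=230(\kappa_\tau+S)\sqrt{\ln(2/p)}$. Every deployed model is fair. With probability at least $1-\delta$, for all $\tau\le T$,*

$$\mathrm{FairSAR}(T,\tau)\le C\sqrt{\tau(\kappa_\tau+S)}\ \ln^{1/4}(2/p)\,\ln(2\tau)+C\sqrt{\tau\ln(2T/\delta)} .$$

**Theorem 2 (Lower bound).** *Let $\beta\in(0,1)$, $\epsilon\le1/16$ and $p\le1/8$, and use base learner (2). For all $d,m,k,\eta$ and $\tau\le T$, there is a distribution over tasks satisfying Assumptions 1 and 2, with linear validation losses, for which the following holds. On i.i.d. tasks, every learner has*

$$\mathbb E\,\mathrm{FairSAR}(T,\tau)\ge c_\beta\sqrt{\tau\,\kappa_\tau^{1-\beta}} .$$

*This remains true if the learner sees everything except the validation loss before choosing $\theta_t$. If $m\ge2^{\kappa_\tau}$, the bound improves to $c\sqrt{\tau\kappa_\tau}$.*

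**Theorem 3 (Approximate repair).** *Let $0<\xi\le1/4$, set $S=1$ in (1), and put $\chi_\xi=\min\{1/\xi,\sqrt{h/\xi}\}$.*

*(a) Let $\beta\in(0,1)$, $\epsilon\le1/16$ and $p\le1/8$. There is a distribution over tasks as in Theorem 2 on which every $\xi$-accurate repair and every learner have*

$$\mathbb E\,\mathrm{FairSAR}(T,\tau)\ge c_\beta\sqrt{\tau\,\min\{\kappa_\tau,\chi_\xi\}^{1-\beta}} .$$

*(b) Under Assumptions 1 and 2, there is a $\xi$-accurate repair for which Algorithm 1, suitably tuned, satisfies the following with probability at least $1-\delta$, for all $\tau\le T$:*

$$\mathrm{FairSAR}(T,\tau)\le\frac C\epsilon\sqrt{\tau\chi_\xi}\ \ln(2m)\ln(2\tau)+C\sqrt{\tau\ln(2T/\delta)} .$$

**Table 1.** Minimax FairSAR from Theorems 1 and 2, up to factors $\tau^{o(1)}$. Here $k$ and $\epsilon\le1/16$ are fixed, $p\le1/8$, and $T$ is polynomial in $\tau$. The general non-convex bound [14] is $\min\{\tau,\sqrt{d\tau}\}$ in every row.

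| Number of groups | Smallest fraction $p$ | $d\ge\tau$ | $d<\tau$ |
|---|---|---|---|
| fixed | fixed | $\tau^{1/2}$ | $\tau^{1/2}$ |
| $\tau^a$, fixed $a\ge1/3$ | fixed | $\tau^{2/3}$ | $d^{1/6}\tau^{1/2}$ |
| $\tau^a$, fixed $a\ge1/2$ | $\tau^{-1/2}$ | $\tau^{3/4}$ | $d^{1/4}\tau^{1/2}$ |
| unrestricted | fixed | $\tau^{3/4}$ | $d^{1/4}\tau^{1/2}$ |

**Discussion for the Bounds.** Adding groups first costs a factor $\sqrt m$, and then the cost saturates. Where it saturates depends on the number and size of the groups only through $h$. In the last two terms of (1), longer adaptation has the same effect as a tighter tolerance.

A positive tolerance is essential for the lower bound. If $\epsilon=0$ and $\eta=0$, the base learner is linear. Convex validation losses then allow regret $O(\sqrt{\tau\log T})$ for any number of groups [9]. Theorem 2 does not contradict the theorem of [1], whose assumptions exclude Definition 1. It shows that the rate stated there does not extend to a base learner that enforces many parity constraints.

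**Discussion for Approximate Repair.** The exact projection is also $\xi$-accurate. So for fixed $\epsilon$, with $m$, $1/p$ and $T$ polynomial in $\tau$, the better of Theorems 1 and 3(b) matches Theorem 3(a). In the third row of Table 1, with $d\ge\tau$, the optimal regret is $\min\{\tau^{3/4},\sqrt{\tau/\xi}\}$. Accuracy $\xi=\tau^{-1/2}$ permits cumulative violation of order $\sqrt\tau$, yet it leaves the exponent at $3/4$.

**Complexity.** Algorithm 1 has $O(\log T)$ active experts. Each solves a convex program over a net of size $(O(T))^d$. The results therefore concern what can be learned, and we make no claim of computational efficiency.

## 6 Conclusion

We determined the minimax exponent of FairSAR for linear models whose base learner enforces relaxed demographic parity by a fixed number of projected gradient steps. The initialization can be learned at a dimension-free rate for any number of groups. However, the exponent rises from $1/2$ to $2/3$ and then $3/4$ as the groups become more numerous or smaller. The factor $\kappa_\tau^{o(1)}$ between our bounds remains open when there are fewer than exponentially many groups. So does the extension to nonlinear models.

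## A Proof of Theorem 1

We first show that stability under Gaussian noise can replace convexity.

**Lemma 1.** *Let $L_\tau\ge1$ be nondecreasing in $\tau$. Suppose that each $\ell_t:\mathbb R^d\to[-1,1]$ is 1-Lipschitz and that, for every $\tau\le T$,*

$$\mathbb E\big(\ell_t(\theta+\sigma\omega)-\ell_t(\theta)\big)^2\le L_\tau^2\,v(\sigma)\qquad\text{for all }\theta\in\mathcal B,\ \sigma\ge\sqrt N/\tau.\tag{3}$$

*With probability at least $1-\delta$, Algorithm 1 has regret at most $CL_\tau\sqrt\tau\ln(2\tau)+C\sqrt{\tau\ln(2T/\delta)}$ on every interval, where $\tau$ is its length.*

*Proof.* **One expert.** Number its rounds $1,\dots,\tau$, write $\mu_t$ for its distributions, and put $L=L_\tau$. For $\ell=\ell_t$, define

$$\varphi_j(y)=\ell(y)-\mathbb E\,\ell(y+\sqrt3\,\sigma_j\omega)\quad(j<J),\qquad\varphi_J=\ell .$$

Since $\sigma_{j+1}=2\sigma_j$, the sum $\sum_j\mathbb E\varphi_j(\theta+\sigma_j\omega)$ telescopes to $\mathbb E\ell(\theta+\sigma_0\omega)$. By (3), this is within $L/\sqrt\tau$ of $\ell(\theta)$ for $\theta\in\mathcal B$. The triangle and Jensen inequalities, with $v(2\sigma)\le4v(\sigma)$, give

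$$\mathbb E\,\varphi_j(\theta+\sigma_j\omega)^2\le9L^2v_j\qquad(\theta\in\mathcal B).\tag{4}$$

For $j=J$, (4) holds because $v_J\ge1$.

Convolve $\mu_t$ and $\mu_{t+1}$ with $\mathcal N(0,\sigma_j^2I)$. Write the resulting densities as $(1+\zeta)\bar g$ and $(1-\zeta)\bar g$, where $\bar g$ is their average. The sum of their KL divergences from $\bar g$ is

$$\mathrm{JS}_j=\int\big[(1+\zeta)\ln(1+\zeta)+(1-\zeta)\ln(1-\zeta)\big]\bar g\ \ge\int\zeta^2\bar g .$$

By (4) and Cauchy–Schwarz, $|2\int\varphi_j\zeta\bar g|\le6L\sqrt{v_j\mathrm{JS}_j}$. Therefore

$$\langle\ell_t,\mu_t-\mu_{t+1}\rangle\le\frac{2L}{\sqrt\tau}+6L\sum_j\sqrt{v_j\mathrm{JS}_j}.\tag{5}$$

Let $\Phi_t$ be the objective minimized by $\mu_t$. Its value at the midpoint of $\mu_t$ and $\mu_{t+1}$ is at least $\Phi_t(\mu_t)$, so

$$\Phi_t(\mu_{t+1})-\Phi_t(\mu_t)\ge\Phi_t(\mu_{t+1})+\Phi_t(\mu_t)-2\Phi_t\Big(\frac{\mu_t+\mu_{t+1}}2\Big)=4L\sqrt\tau\sum_jv_j\mathrm{JS}_j.\tag{6}$$

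Let $s_t$ be the left side of (5) minus the left side of (6). Maximizing over each $\mathrm{JS}_j$ gives $s_t\le\big(2+\frac94(J+1)\big)L/\sqrt\tau$. For any $\theta\in\mathcal W$, telescoping yields

$$\sum_t\langle\ell_t,\mu_t\rangle=\Phi_{\tau+1}(\mu_{\tau+1})-\Phi_1(\mu_1)+\sum_ts_t\le\sum_t\ell_t(\theta)+\mathcal R_\tau(\delta_\theta)+\sum_ts_t .$$

For the point mass $\delta_\theta$, the $j$th divergence in $\mathcal R_\tau$ is at most

$$\frac d2\ln\Big(1+\frac1{d\sigma_j^2}\Big)\le\frac1{2v_j},$$

using $\ln(1+x)\le\min\{x,\sqrt x\}$. Hence the expert's regret against $\mathcal B$ is at most $7(J+1)L\sqrt\tau+1$. The final $1$ accounts for the net.

**Combining the experts.** Now let $\mu_t$ be the mixture in Algorithm 1, and put $r_{t,I}=\langle\ell_t,\mu_t-\mu_{t,I}\rangle\in[-2,2]$. We have $\sum_{I\ni t}\eta_Iw_Ir_{t,I}=0$, so the total weight stays equal to $|\mathcal I|\le2T$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

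$$\sum_{t\in I}r_{t,I}\le\min\Big\{2|I|,\ \frac{\ln(2T)}{\eta_I}+4\eta_I|I|\Big\}\le5\sqrt{|I|\ln(2T)} .$$

Every interval is a disjoint union of dyadic intervals, with at most two of each length. Summing a geometric series proves the bound for the losses $\langle\ell_t,\mu_t\rangle$, on every task sequence. The Azuma–Hoeffding inequality and a union bound over intervals add $\sqrt{2\tau\ln(T^2/\delta)}$ for the sampled losses. ∎

Fix a task. Put $\Sigma=\frac1n\sum_ie_ie_i^\top$ and $\|\Delta\|_\Sigma^2=\Delta^\top\Sigma\Delta$. Note that $\operatorname{tr}\Sigma\le1$. The next lemma controls a perturbation without reference to its Euclidean norm.

**Lemma 2.** *For base learner (2), all $\theta\in\mathcal B$ and all $\Delta\in\mathbb R^d$,*

$$\big(\ell(\theta+\Delta)-\ell(\theta)\big)^2\le40S\big(\|\Delta\|_\Sigma^2+\rho(\Delta)\big).$$

*Proof.* The left side is at most $4$, so we may assume $\rho:=\rho(\Delta)\le1/2$ and $\|\Delta\|_\Sigma\le1$.

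Let $x_j$ be the iterates from $\theta$. Put $y_j=x_j-\eta\nabla F(x_j)$ and $z_j=y_j-x_{j+1}$. The optimality condition of the projection gives

$$H_j:=\langle z_j,x_{j+1}\rangle=\max_{x\in K}\langle z_j,x\rangle\ge0,\qquad\text{and hence}\qquad|\langle z_j,\Delta\rangle|\le\rho H_j .$$

Primes denote the same quantities for the run from $\theta+\Delta$.

We first bound $\sum_jH_j'$. Convexity, $F\ge0$, $F(\Delta)\le2$ and $\|\nabla F\|\le1$ give

$$\|y_j'-\Delta\|^2\le\|x_j'-\Delta\|^2+5\eta .$$

On the other hand,

$$\|y_j'-\Delta\|^2\ge\|x_{j+1}'-\Delta\|^2+2\langle z_j',x_{j+1}'-\Delta\rangle\ge\|x_{j+1}'-\Delta\|^2+H_j' .$$

Thus $\sum_jH_j'\le1+5k\eta\le5S$. The case $\Delta=0$ gives $\sum_jH_j\le5S$.

Next we track $u_j=x_j'-x_j-\Delta$, which starts at $u_0=0$. Write $\nabla F(x_j')-\nabla F(x_j)=\frac1n\sum_ic_ie_i=:g$, where $c_i$ is the change in the derivative of $\phi_i^S$. Put $\bar c^2=\frac1n\sum_ic_i^2$. Each derivative is nondecreasing and 1-Lipschitz, so

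$$\langle g,x_j'-x_j\rangle\ge\bar c^2,\qquad\|g\|\le\bar c,\qquad\langle g,\Delta\rangle\le\bar c\,\|\Delta\|_\Sigma .$$

As $\eta\le1$, it follows that

$$\|u_j-\eta g\|^2\le\|u_j\|^2-\eta\bar c^2+2\eta\bar c\|\Delta\|_\Sigma\le\|u_j\|^2+\eta\|\Delta\|_\Sigma^2 .$$

Also $u_j-\eta g=u_{j+1}+(z_j'-z_j)$ and $\langle x_{j+1}'-x_{j+1},z_j'-z_j\rangle\ge0$. Hence

$$\|u_j-\eta g\|^2\ge\|u_{j+1}\|^2-2\rho(H_j+H_j').$$

Summing over $j$ gives $\|u_k\|^2\le k\eta\|\Delta\|_\Sigma^2+20S\rho$. The claim follows from $|f(x_k')-f(x_k)|\le\|u_k\|+\|\Delta\|_\Sigma$. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to verify (3). For $\sigma\ge\sqrt N/\tau$ we have

$$\sigma^2\le v(\sigma),\qquad\sigma\le\sqrt N\,v(\sigma),\qquad v(\sigma)\ge1/\tau .$$

The left side of (3) is at most $\min\{4,d\sigma^2\}\le4Nv(\sigma)$. This covers the first term of (1).

Let $\Gamma$ be an orthogonal projector of rank $\nu$, and put $\Gamma^\perp=I-\Gamma$. Apply Lemma 2 to $\sigma\Gamma^\perp\omega$, and the Lipschitz property to $\sigma\Gamma\omega$. The left side of (3) is then at most

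$$v(\sigma)\Big(2\nu+80S+\frac{80S\sqrt N}{\epsilon}\,\mathrm{wd}(\Gamma)\Big),\qquad\mathrm{wd}(\Gamma):=\mathbb E\max_j|\langle a_j,\Gamma^\perp\omega\rangle| .\tag{7}$$

Three choices of $\Gamma$ give the other three terms.

*Second term.* Project onto the span of the $a_j$. Then $\nu\le m$ and $\mathrm{wd}(\Gamma)=0$.

*Third term.* Each group and its complement have at least $pn$ members, so $\langle a_j,x\rangle^2\le\frac4p\|x\|_\Sigma^2$. If $\Gamma$ projects onto the top $\nu$ eigenvectors of $\Sigma$, then

$$\|\Gamma^\perp a_j\|^2\le\frac4{p(\nu+1)},\qquad\text{and so}\qquad\mathrm{wd}(\Gamma)\le\sqrt{\frac{8h}{\nu+1}} .\tag{8}$$

Let $\kappa'=(S^2Nh/\epsilon^2)^{1/3}$ and $\nu=\min\{d,\lfloor\kappa'\rfloor\}$. If $\nu=d$, the width is zero. In either case the bracket in (7) is at most $80S+229\kappa'$.

*Fourth term.* Take $\Gamma=0$. Let $X$ be the largest absolute average of $\langle e_i,\omega\rangle$ over sets of at least $pn$ individuals. By Jensen's inequality, for $\lambda>0$,

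$$e^{\lambda\mathbb EX}\le\frac1{pn}\sum_i\mathbb Ee^{\lambda|\langle e_i,\omega\rangle|}\le\frac2p\,e^{\lambda^2/2}.$$

Thus $\mathrm{wd}(0)\le2\,\mathbb EX\le2\sqrt{2\ln(2/p)}$.

The best of these four bounds gives (3) with the stated $L_\tau$. ∎

## B Proof of Theorems 2 and 3(a)

We store codewords in the initialization. Each task asks for one message bit. Its parity constraints force the base learner to write that bit into a readout coordinate, with a magnitude nearly as large as the norm of the whole codeword.

We prove both statements together. For Theorem 2, set $\xi=0$ and $\kappa=\kappa_\tau$. For Theorem 3(a), set $S=1$ and $\kappa=\min\{\kappa_\tau,\chi_\xi\}$.

### B.1 A Polytope That Decodes

Let $q\ge2$ be a power of two, let $r\ge1$, and let $\mathbb F$ be a field of size $2^u\ge q$. Fix $U\subseteq\mathbb F$ with $|U|=q$, and put $Z=q^r$. Let $M$ be the least power of two with $M\ge\max\{1,8pZ\}$. Since $p\le1/8$, $M$ divides $Z$. Put

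$$D=8uZ,\qquad W=8uM .$$

Choose unit vectors $\mathbf s_\alpha\in\{\pm(8u)^{-1/2}\}^{8u}$, one for each $\alpha\in\mathbb F$, with pairwise inner products at most $1/2$. A greedy choice works: by Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-u}$ of the cube.

Let $\mathbf h_z$, for $z\in U^r$, be the rows of a block-diagonal $Z\times Z$ matrix whose blocks are orthonormal Hadamard matrices of order $M$. Define

$$\psi(z,\alpha)=\mathbf h_z\otimes\mathbf s_\alpha\in\mathbb R^D,\qquad\partial_X(z,\alpha)=1-\langle\psi(z,\alpha),X\rangle .$$

Each $\psi(z,\alpha)$ has exactly $W$ nonzero entries, all equal to $\pm W^{-1/2}$.

Let $P$ be a polynomial over $\mathbb F$ in $r$ variables, of degree below $q/2$ in each. Its codeword is $c_P=\sum_{z\in U^r}\psi(z,P(z))$, and $\|c_P\|^2=Z$. The defect $\partial_{c_P}(z,\alpha)$ is zero if $\alpha=P(z)$, and otherwise lies in $[1/2,2]$.

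Fix $z^*\in U^r$ and a function $\mathrm{bit}:\mathbb F\to\{\pm1\}$. We impose two kinds of inequalities on $(X,Y)\in\mathbb R^D\times\mathbb R$. For every axis-parallel line $\mathcal L\subseteq U^r$, every $z\in\mathcal L$, and every univariate polynomial $Q$ on $\mathcal L$ of degree below $q/2$, require

$$\partial_X(z,Q(z))-\frac8q\sum_{z'\in\mathcal L}\partial_X(z',Q(z'))\le0.\tag{9}$$

For every $\alpha\in\mathbb F$, require

$$1-\mathrm{bit}(\alpha)Y-4\,\partial_X(z^*,\alpha)\le0.\tag{10}$$

Let $\mathcal E$ consist of the affine left sides of (9) and (10), together with the zero function. Then $|\mathcal E|\le rZ2^{uq/2}+2^u+1$, and $E(0,0)\in\{-7,-3,0\}$ for each $E\in\mathcal E$. Put $\zeta=8^{-r}/12$.

**Lemma 3.** *Let $Y_P=\mathrm{bit}(P(z^*))$.*

*(a) For all $E\in\mathcal E$, $-16\le E(c_P,Y_P)\le0$.*

*(b) If $E(X,Y)\le\zeta$ for all $E\in\mathcal E$ and $\|X-c_P\|\le\zeta\sqrt Z$, then $Y_PY\ge1/2$.*

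*Proof.* (a) If $Q$ is the restriction of $P$ to $\mathcal L$, every defect in (9) vanishes. Otherwise the two differ at more than $q/2$ points of $\mathcal L$. The subtracted term is then in $[2,16]$, and the first term is in $[0,2]$. In (10), the left side is zero if $\alpha=P(z^*)$. Otherwise $4\partial\in[2,8]$ and $1-\mathrm{bit}(\alpha)Y_P\in[0,2]$.

(b) Let $U_l$ be the set of points that agree with $z^*$ in coordinates $l+1,\dots,r$. Let $A_l$ be the average of $\partial_X(z,P(z))$ over $U_l$. The lines in direction $l+1$ through the points of $U_l$ partition $U_{l+1}$. Averaging the left side of (9) over them, with $Q$ the restriction of $P$, gives $A_l\le8A_{l+1}+\zeta$.

Moreover $A_r=\langle c_P,c_P-X\rangle/Z\le\zeta$. Hence $A_0\le\frac87\,8^r\zeta$. Taking $\alpha=P(z^*)$ in (10) gives

$$1-Y_PY\le4A_0+\zeta\le6\cdot8^r\zeta=1/2 .\qquad∎$$

### B.2 Realizing the Polytope by Groups

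Use $B$ blocks $x^{(1)},\dots,x^{(B)}\in\mathbb R^D$ and two further coordinates, an anchor $x_\circ$ and a readout $x_*$. Any remaining coordinates are unused. Put

$$b=\frac1{2\sqrt{BZ}},\qquad\gamma=\frac\zeta{4\sqrt B},\qquad\lambda=\min\Big\{\frac\epsilon8,\ \frac\gamma{9\sqrt{ZW}}\Big\}.$$

Fix a block $i$. For $E\in\mathcal E$, define a vector $a_E$ by

$$\langle a_E,x\rangle=\epsilon+\lambda E\big(x^{(i)}/b,\ x_*/\gamma\big)-(1-4x_\circ)\big(\epsilon+\lambda E(0,0)\big).\tag{11}$$

The right side is affine and vanishes at $x=0$, so it is linear. Note that $0\le\epsilon+\lambda E(0,0)\le\epsilon$. The zero function gives $a_E=4\epsilon\mathbf 1_\circ$.

**Lemma 4.** *There is a batch with features in $\mathcal B$ whose parity vectors are exactly the $a_E$. Each group has fraction $M/(8Z)\in[p,1/8]$. A designated sixteenth of the batch has feature $\mathbf 1_\circ$, and another sixteenth has feature $\mathbf 1_*$.*

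*Proof.* The part of $a_E$ in block $i$ is $\lambda/(qb)$ times a sum of at most $9q$ vectors $\pm\psi(z,\alpha)$. It is therefore $\lambda/(qb\sqrt W)$ times a sum of at most $9qW$ signed basis vectors, with each coordinate used at most $9q$ times. Call the rest of $a_E$ its remainder. The remainder takes at most four values, each of norm at most $4\epsilon+\lambda/\gamma\le1/2$.

Put $\lambda'=18\lambda\sqrt W/b$, which is at most $\zeta\le1$. Form eight classes of $9qD$ individuals each:

- Class 1 has $9q$ copies of $\lambda'\mathbf 1_l$ for each coordinate $l$ of block $i$.
- Each of classes 2–5 has a common feature equal to twice one of the remainders.
- Classes 6, 7 and 8 have features $0$, $\mathbf 1_\circ$ and $\mathbf 1_*$.

Add the negative of every individual, so that the batch has mean zero.

For the group of $E$, select the individuals of class 1 and its negative that correspond to the signed basis vectors above. Pad with class 6 to reach $9qW$ members. Then add $9qW$ members from the class of the remainder of $a_E$. This group has mean $a_E$ and fraction $p_0=W/(8D)=M/(8Z)$.

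Since the batch has mean zero, the group's parity vector is $a_E/(1-p_0)$. Multiplying classes 1–6 and their negatives by $1-p_0$ completes the construction. ∎

On this batch, use the validation loss $f(x)=-yx_*/16$, with a label $y\in\{\pm1\}$. For Theorem 2 with $k\eta\ge1$, use the support loss $F(x)=\frac1{16}\ln(1+e^{-x_\circ})$. In all other cases use $F=0$. These losses satisfy Assumption 2.

**Lemma 5.** *Suppose that*

$$432^2\,\epsilon^2DM\le S^2B\qquad\text{and}\qquad\xi\le\gamma^2.\tag{12}$$

*For any polynomials $P_1,\dots,P_B$ as above, there is one $\theta\in\mathcal B$ with the following property. For every choice of $(i,z^*,\mathrm{bit})$, the output $x=\mathcal G(\theta)$ satisfies $\mathrm{bit}(P_i(z^*))\,x_*\ge\gamma/2$.*

*Proof.* Let $\bar\theta$ have blocks $bc_{P_1},\dots,bc_{P_B}$, anchor $1/4$ and readout $0$. Its blocks have total norm $1/2$. Put $\bar x=\bar\theta+\gamma Y_{P_i}\mathbf 1_*$. By (11) and Lemma 3(a), $\langle a_E,\bar x\rangle\in[\epsilon-16\lambda,\epsilon]$, so $\bar x\in K$. We will choose $\theta$ so that

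$$\|x-\bar\theta\|\le2\gamma,\qquad\xi+(1-4x_\circ)_+\le192\gamma^2/S.\tag{13}$$

*Case $F=0$.* Here $S\le2$, and $\mathcal G$ is either $\Pi_K$ or a $\xi$-accurate repair. Take $\theta=\bar\theta+\frac14\mathbf 1_\circ$. Expanding $\|x-\theta\|^2\le\|\bar x-\theta\|^2+\xi$ gives

$$\|x-\bar\theta\|^2+\tfrac18(1-4x_\circ)\le\gamma^2+\xi\le2\gamma^2 .$$

The constraint $4\epsilon\mathbf 1_\circ$ gives $1-4x_\circ\ge-\xi$. Both parts of (13) follow.

*Logistic case.* Take $\theta=\bar\theta$. The anchor is at most $1/4$ on $K$, so $\bar x$ minimizes $F$ on $K$. We use the following standard inequality [26, Lemma 2.3]. If $F$ is convex with 1-Lipschitz gradient, $\eta\le1$, and $w^+=\Pi_K(w-\eta\nabla F(w))$, then for every $w'\in K$,

$$2\eta\big(F(w^+)-F(w')\big)\le\|w-w'\|^2-\|w^+-w'\|^2 .$$

Taking $w'=w$ shows that $F$ does not increase after the first step. Taking $w'=\bar x$ and summing gives

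$$2k\eta\big(F(x)-F(\bar x)\big)+\|x-\bar x\|^2\le\gamma^2 .$$

The logistic loss has slope at most $-1/3$ on $(-\infty,1/4]$. Thus $F(x)-F(\bar x)\ge(1-4x_\circ)/192\ge0$. Since $S\le2k\eta$, (13) follows.

*Decoding.* In both cases $\rho(x)\le1+\xi$. By (11) and (13), for every $E\in\mathcal E$,

$$\lambda E(x^{(i)}/b,\ x_*/\gamma)\le192\,\epsilon\gamma^2/S\le\lambda\zeta .$$

If $\lambda=\epsilon/8$, the last inequality holds because $1536\gamma^2\le96\zeta^2\le\zeta$. Otherwise it is the first condition of (12), since $ZW=DM$. Finally, $\|x^{(i)}/b-c_{P_i}\|\le2\gamma/b=\zeta\sqrt Z$. Lemma 3(b) now applies. ∎

### B.3 From Decoding to Regret

Fix $U'\subset U$ of size $q/2$ and a bijection $\mathbb F\to\{\pm1\}^u$. A task type consists of a block $i$, a point $z^*\in(U')^r$, and one of the $u$ coordinates of this bijection, used as the function $\mathrm{bit}$. There are $n_*=Bu(q/2)^r$ types. By interpolation, the polynomials $P_i$ can realize any assignment of signs to the types.

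Assume (12), and also

$$BD+2\le N,\qquad rZ2^{uq/2}+2^u+1\le m.\tag{14}$$

Then the tasks satisfy Assumption 1, and $n_*\le\tau$. In each round, draw a uniform type and an independent uniform label. The deployed model is independent of the current label, so the learner's expected loss is zero.

Fix an interval of length $\tau$. For each type, let $V$ be the sum of its labels on that interval. With $s=\tau/n_*\ge1$, we have $\mathbb EV^2=s$ and $\mathbb EV^4\le s+3s^2\le4s^2$. Hölder's inequality gives $\mathbb E|V|\ge\sqrt s/2$.

Choose the polynomials whose bits are the signs of these sums. By Lemma 5, some initialization has total loss at most $-\frac\gamma{32}\sum|V|$, where the sum is over types. Therefore

$$\mathbb E\,\mathrm{FairSAR}(T,\tau)\ge\frac\gamma{64}\sqrt{\tau n_*}=c\sqrt{\frac{\tau D}{128^r}} .\tag{15}$$

It remains to choose the parameters.

**Bounded $\kappa$.** Take two individuals with the same feature $\mathbf 1_1$, one group containing one of them, $F=0$, and $f(x)=-yx_1$ with a uniform label $y$. Then $K=\mathbb R^d$, and the base learner moves $\pm\mathbf 1_1$ by at most $\sqrt\xi\le1/2$. The expected regret is at least $\sqrt\tau/4$. We may therefore assume that $\kappa$ exceeds any given constant depending on $\beta$. Recall that $m,N\ge\kappa$.

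**Large $\kappa$.** Let $q$ be the least power of two with $q^{\beta/4}\ge128$. Put

$$D_0=\kappa^{1-\beta/2},\qquad u=\Big\lfloor\min\Big\{\frac{\beta\log_2m}{4q},\ \frac{D_0}{8q}\Big\}\Big\rfloor .$$

Then $2^u\ge q$. Let $r\ge1$ be the largest integer with $D=8uq^r\le D_0$. We have

$$D>D_0/q,\qquad128^r\le\kappa^{\beta/4},\qquad\zeta^2\ge\kappa^{-\beta/4}/144 .$$

Set

$$B=\Big\lfloor\min\Big\{\frac N{2D},\ \frac{\zeta^2}{16\xi}\Big\}\Big\rfloor,$$

where the second entry is infinite if $\xi=0$. Both entries are at least $1$, because $N\ge\kappa$ and $\xi\le1/\kappa$. So $B$ is at least half their minimum. This choice gives $\xi\le\gamma^2$ and $BD+2\le N$. The number of constraints is at most

$$m^{1-3\beta/8}\log_2m+m^{\beta/8}+1\le m,$$

so (14) holds.

For the first condition of (12), note that $M\le\max\{1,2pD/u\}\le C_\beta(1+D/h)$, whichever entry defines $u$. The definition of $\kappa$ then gives

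$$\epsilon^2DM\cdot\frac DN\le C_\beta\kappa^{-\beta}\,\frac{\epsilon^2(\kappa^2+\kappa^3/h)}N\le2C_\beta\kappa^{-\beta}S^2,$$

$$\epsilon^2DM\cdot\frac\xi{\zeta^2}\le144\,C_\beta\kappa^{-\beta/4}\,\xi(\kappa+\kappa^2/h)\le288\,C_\beta\kappa^{-\beta/4}.$$

Thus $\epsilon^2DM/(S^2B)\le C'_\beta\kappa^{-\beta/4}$, and (12) holds for large $\kappa$. Since $D/128^r\ge\kappa^{1-\beta}/q$, (15) gives the claimed bound.

**The case $m\ge2^\kappa$ of Theorem 2.** Take $q=2$, $r=1$, $u=\lfloor c\kappa\rfloor$ and $B=\lfloor N/(2D)\rfloor$. Then $D=16u$ and $M\le2$. Since $\epsilon^2\kappa^2\le S^2N$, conditions (12) and (14) hold when $c$ is a small absolute constant and $\kappa$ is large. Now (15) is of order $\sqrt{\tau\kappa}$. ∎

## C Proof of Theorem 3(b)

Put $\Lambda=2\ln(2m+1)/\xi$, and define

$$\Psi(x)=\frac1\Lambda\ln\Big(1+\sum_{j,\pm}e^{\Lambda(\pm\langle a_j,x\rangle/\epsilon-1)}\Big),\qquad\mathcal G(\theta)=\arg\min_x\ \tfrac12\|x-\theta\|^2+\Psi(x).$$

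This is the proximal map of a convex function, so it is nonexpansive. Also $(\rho-1)_+\le\Psi\le(\rho-1)_++\xi/2$.

**Accuracy.** For $\theta\in\mathcal B$, let $x=\mathcal G(\theta)$, $\bar x=\Pi_K\theta$ and $z=\theta-\bar x$. Comparing $x$ with $\bar x$ gives

$$\tfrac12\|x-\theta\|^2+(\rho(x)-1)_+\le\tfrac12\|z\|^2+\xi/2 .$$

This proves the distance condition of Definition 2. Next, $\langle z,x\rangle\le\rho(x)\langle z,\bar x\rangle$ and $0\le\langle z,\bar x\rangle\le1/4$. Hence

$$\tfrac12\|x-\theta\|^2\ge\tfrac12\|z\|^2-\langle z,x-\bar x\rangle\ge\tfrac12\|z\|^2-\tfrac14(\rho(x)-1)_+ .$$

The two displays together give $\rho(x)\le1+\xi$.

**Stability.** Let $x'=\mathcal G(\theta+\Delta)$. By the optimality conditions,

$$w:=x'-x-\Delta=-\big(\nabla\Psi(x')-\nabla\Psi(x)\big).$$

Let $\pi$ and $\pi'$ be the softmax distributions on the $2m+1$ or fewer terms of $\Psi$, at $x$ and $x'$. Pinsker's inequality gives

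$$\langle\nabla\Psi(x')-\nabla\Psi(x),\,x'-x\rangle=\frac{\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)}\Lambda\ge\frac{\|\pi'-\pi\|_1^2}\Lambda .$$

Therefore

$$\|w\|^2\le\|\pi'-\pi\|_1\,\rho(\Delta)-\frac{\|\pi'-\pi\|_1^2}{\Lambda}\le\frac{\Lambda\rho(\Delta)^2}4 .$$

As in Lemma 2, this gives $(\ell(\theta+\Delta)-\ell(\theta))^2\le2\|\Delta\|_\Sigma^2+\Lambda\rho(\Delta)^2/2$.

Split the Gaussian noise along the top $\nu$ eigenvectors of $\Sigma$, as in Appendix A. The standard bound for Gaussian maxima gives

$$\mathbb E\max_j\langle a_j,\Gamma^\perp\omega\rangle^2\le C\ln(2m)\max_j\|\Gamma^\perp a_j\|^2 .$$

Using (8) and $\|a_j\|\le2$, the left side of (3) is at most

$$C\sigma^2\Big(1+\nu+\frac\Lambda{\epsilon^2}\min\Big\{\ln(2m),\ \frac h{\nu+1}\Big\}\Big),$$

and the last term is absent if $\nu=d$. Take the better of $\nu=0$ and $\nu=\min\{d,\lfloor\sqrt{h/\xi}\rfloor\}$. Then (3) holds with $L_\tau^2=C\epsilon^{-2}\chi_\xi\ln^2(2m)$, and Lemma 1 completes the proof. ∎
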